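# The Worst-Case Value of Knowing Satellite Passes in Age-Aware Remote Monitoring with Markov Availability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a remote monitoring model of Kang, Tripathi and Brinton, in which terrestrial nodes and a satellite send non-preemptive multi-packet updates over one channel. Satellite availability is a two-state Markov chain, and an update is lost if the pass ends before it is complete. We take terrestrial coverage to be fixed or independently redrawn at each update.

We first give a convex lower bound on the weighted average Age of Information (AoI) of causal policies. A stationary randomized policy that observes only the current availability meets this bound within an absolute constant. We then determine how much can be gained from an ephemeris, that is, from knowing all passes in advance. For satellite updates of $l$ packets with fixed packet success probability $p$, put $L=(l-1)/p$. As $l\to\infty$, the largest ratio between the optimal ages without and with the ephemeris is
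$$(1+o(1))\sqrt{\frac{L}{2\ln L}}.$$
Finally, we construct systems in which causal policies gain nothing from the satellite, although with the ephemeris it lowers the age by a factor of this order.

## I. Introduction

A satellite can refresh an entire region with one update, but that update is long and must fit inside a pass. While it is being sent, faster ground and aerial sensors wait. If the pass ends too early, they have waited for nothing.

Kang, Tripathi and Brinton [1] model this tradeoff and ask when the satellite should be used. They give a lower bound on the average AoI, peak-age formulas for stationary randomized policies, and a max-weight policy. They do not bound the distance of either policy from the optimum. Their scheduler also learns that a pass has ended only when it ends, whereas orbits can be predicted. This leads to the following question:

> ***How far can any scheduler improve on stationary randomized scheduling, and how much of the improvement requires advance knowledge of the passes?***

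We show that knowledge of the past, including all current ages, is worth at most a constant factor. Knowledge of future passes can be worth an unbounded factor, whose worst case we find asymptotically. The gap appears when few passes are long enough to carry an update. A causal scheduler can find these passes only by trying many, and every failed try delays all the other nodes.

### A. Related works

For single-packet updates, stationary randomized policies are within a factor of two of optimal [2], also when sources are correlated [3]. Our renewal bound and our use of a policy's rates to build a randomized policy follow these works. For mixed update sizes, Zhao, Tripathi and Kadota [4] give a lower bound and a factor of three for a randomized policy that interleaves packets. A quadratic charge for long uninterrupted messages, which we also use, appears in the data broadcast analysis of Kenyon and Schabanel [5]. In none of these models does an outage abort an update.

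The lower bound of [1] does cover the satellite, but it is not tight within any constant. For $n$ equally weighted cells with private, reliable, single-packet sensors and no satellite, it equals $1$, while the optimum is $(n+1)/2$.

The closest comparison of causal and offline scheduling is due to Saurav and Vaze [6]. Their offline policy knows future generation times but not future transmission delays. They prove a competitive ratio of at most $4$ for non-preemptive service with exponential inter-generation times. We show that no constant ratio is possible when the advance information concerns Markov outages that abort updates. Competitive ratios for single-packet updates over adversarial channels are studied in [7]. In [8], satellite contacts are periodic and known, and only transmissions that fit in a contact are allowed. We know of no earlier bound on the value of such knowledge in the model of [1].

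### B. Summary of Contributions

All results assume non-preemptive updates, two-state Markov availability, and fixed or independently redrawn coverage.

- We give a convex program that determines the optimal causal age within a factor of $58$. Its solution yields a stationary randomized policy with this guarantee (Proposition IV.1).
- Suppose age $J$, bounded away from $1$, is achievable with the ephemeris. As $L/J\to\infty$, a causal policy achieves $(1+o(1))\sqrt{2(J-1)L/\ln(L/J)}$ (Proposition V.1).
- For every fixed $p$, two cells suffice to attain this bound, including its leading constant. This gives the worst-case ratio in the abstract (Propositions VI.1 and VI.2).
- We show by example that the ephemeris can reverse the decision of whether to use the satellite (Proposition VI.3).

## II. System Model and Problem Formulation

### A. Network Model

There are finitely many cells $m$, with weights $\alpha_m>0$ summing to one, and finitely many terrestrial nodes $k$. Each delivered update of node $k$ covers a set of cells drawn independently from a fixed distribution. This set contains $m$ with probability $f_{m,k}$. The assumption includes arbitrary fixed footprints, and it is how UAV coverage is treated in the randomized-policy analysis of [1]. It excludes UAVs whose successive footprints are dependent.

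A satellite update covers all cells. Availability $M(t)\in\{0,1\}$ is a stationary Markov chain. It leaves state $1$ with probability $\lambda\in(0,1)$ and state $0$ with probability $\kappa\in(0,1)$; these are $\lambda_A$ and $\lambda_U$ in [1]. A *pass* is a maximal run of ones, and an *outage* is a maximal run of zeros. Write
$$\pi_1=\frac{\kappa}{\lambda+\kappa},\qquad \pi_0=1-\pi_1,\qquad \phi=\pi_1\lambda=\pi_0\kappa,\qquad \Lambda=\frac{\lambda}{1-\lambda}.$$
Passes begin at rate $\phi$, and $1/\phi=1/\lambda+1/\kappa$.

### B. Communication Model

An update of node $k$ has $l_k$ packets. Each slot is *good* for node $k$ with probability $p_k>0$, independently of everything else. A packet arrives exactly when it is sent in a good slot. The satellite has parameters $l$ and $p$, and we put
$$j=l-1,\qquad L=j/p,\qquad z=\Lambda L.$$
Thus $L$ is the mean time needed to finish a satellite update after its first packet. The quantity $z$ is the ratio of $L$ to the mean remaining length of a pass.

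A slot in which the channel is free is an *epoch*. At an epoch the controller idles for one slot or starts an *attempt* with a fresh update. A satellite attempt requires $M(t)=1$. As in [1, Sec. IV], an attempt ends at once if its first packet is lost. Otherwise it holds the channel until all packets arrive or, for the satellite, until the pass ends. An action of duration $D$ started at $t$ is followed by the epoch $t+D$.

An attempt by node $k$ succeeds with probability $p_k$. The negative binomial moments give
$$\mathbb E D=l_k,\qquad b_k:=\mathbb E\binom D2=\frac{l_k(l_k-1)}{2p_k}.$$

After any slot of a pass, the same pass contains a further good satellite slot with probability $q=p/(p+\Lambda)$, the solution of $q=(1-\lambda)(p+(1-p)q)$. Consider a satellite attempt started without knowledge of the future. Its success probability and mean duration are
$$\gamma=pq^j,\qquad d=\sum_{i=0}^j q^i .$$
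The second formula holds because the mean number of received packets equals both $pd$ and $p\sum_{i=0}^jq^i$.

Let $b=\mathbb E\binom D2=\sum_{i\ge1}i\,\mathbb P(D>i)$ for such an attempt, where
$$\mathbb P(D>i)=p(1-\lambda)^i\,\mathbb P\big(\mathrm{Bin}(i-1,p)<j\big).\tag{1}$$
After each slot of the attempt, its mean remaining duration is at most $\min\{L,1/\Lambda\}$. Summing over its slots gives $b\le d\min\{L,1/\Lambda\}$. Define
$$\beta=\frac b\gamma,\qquad \rho^*=\frac{\pi_1\gamma}{d},\qquad\text{so that}\qquad \beta\rho^*\le\min\{L,1/\Lambda\}.\tag{2}$$

### C. Age of Information (AoI)

Initially $A_m(1)=1$. If an attempt started at $t$ delivers an update covering $m$, then $A_m(t+D)=D$. At all other times the age grows by one per slot. The smallest possible age is therefore $1$. The term $J-1$ in our results is the excess over this floor, and the constant in the worst-case ratio depends on this convention.

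### D. Policy Objectives

The cost of a policy is
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\sum_m\alpha_m\,\mathbb E A_m(t).$$
We compare three classes of policies.

- A *stationary randomized* policy draws each action from a distribution that depends only on the current value of $M$.
- A *causal* policy may use the current value of $M$ and the entire past.
- An *ephemeris* policy also knows the whole sequence $M$, but not future packet outcomes or coverage sets.

Each class is contained in the next, so their infimal costs satisfy $J_{\rm sr}\ge J_{\rm c}\ge J_{\rm eph}\ge1$.

## III. AoI Analysis: Lower Bound

Fix an ephemeris policy of cost at most $J<\infty$. Choose a sequence of horizons along which the following expected per-slot averages converge:

- $\bar A_m$, the age of cell $m$, so that $\sum_m\alpha_m\bar A_m\le J$;
- $x_k$, the number of attempts by node $k$;
- $\pi_0p_ky_k$, the number of delivered updates of node $k$ sent entirely within one outage (this defines $y_k$);
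- $\rho$, the number of delivered satellite updates;
- $B$, the sum of $\binom D2$ over satellite attempts.

Put $r_m(x)=\sum_kp_kf_{m,k}x_k$. Let $\mathcal F$ be the set of nonnegative triples $(x,y,\rho)$ with
$$\sum_kl_kx_k\le1,\qquad \sum_kl_ky_k\le1,\qquad \pi_0y_k\le x_k\ \text{ for all }k,\qquad \rho\le\rho^*.$$

**Lemma III.1.** *The rates $(x,y,\rho)$ belong to $\mathcal F$, and every cell satisfies*
$$\bar A_m\ge\max\left\{1+\sum_kb_kx_k+B,\ \ \frac1{2(r_m(x)+\rho)},\ \ \frac{\pi_0}{2(r_m(y)+\kappa)}\right\}.\tag{3}$$
*If the policy is causal, then $B=\beta\rho$.*

The three terms account for blocking, for the update rate, and for long outages. The proof is in Appendix A. Now define
$$\Phi_1=1+\sum_kb_kx_k+\beta\rho,\qquad \Phi_2=\sum_m\frac{\alpha_m}{2(r_m(x)+\rho)},\qquad \Phi_3=\sum_m\frac{\alpha_m\pi_0}{2(r_m(y)+\kappa)}.$$
By the lemma, $J_{\rm c}$ is at least the value of the convex program
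$$\mathrm{LB}=\min_{\mathcal F}\max\{\Phi_1,\Phi_2,\Phi_3\}.$$
Causality enters only through the price $\beta$ paid for each delivered satellite update.

## IV. Randomized Scheduling Policy

For $(x,y,\rho)\in\mathcal F$, the policy $\mathrm{SR}(x,y,\rho)$ draws actions in proportion to the following weights.

- When $M=1$, node $k$ has weight $x_k/3$ and the satellite has weight $\eta=\rho/(3\pi_1\gamma)$.
- When $M=0$, node $k$ has weight $(x_k+y_k)/3$.
- In each state, the idle weight is chosen so that weight times mean duration, summed over all actions, equals one.

The idle weight is at least $1/3$, by the constraints of $\mathcal F$ and because $\eta d\le1/3$.

**Proposition IV.1.** *The cost of $\mathrm{SR}(x,y,\rho)$ is at most $4\Phi_1+24\Phi_2+30\Phi_3$. Hence every system of Section II satisfies*
$$\mathrm{LB}\le J_{\rm c}\le J_{\rm sr}\le58\,\mathrm{LB}.$$

No causal policy, max-weight included, can therefore beat the best stationary randomized policy by more than a constant factor. We have not optimized the constant. The proof is in Appendix B.

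## V. Scheduling with an Ephemeris

An ephemeris policy can avoid attempts that are bound to fail. A causal policy with the same satellite rate pays $\beta\rho$ for blocking. The next lemma bounds this quantity and its effect.

**Lemma V.1.** *Let $l\ge2$. Suppose an ephemeris policy has cost at most $J$ and satellite rate $\rho$, and put $R=L/J$. Then*
$$J_{\rm sr}\le58\big(J+\sqrt{J\beta\rho}\big),\tag{4}$$
$$\beta\rho\le L\min\left\{1,\ \frac1z,\ 122\Big(1+\frac zj\Big)^jR^{-j/(j+2)}\right\}.\tag{5}$$
*In particular, $J_{\rm sr}\le58\,(1+16\,p^{-1/3}e^{z/2})\,J_{\rm eph}$.*

When $p$ is bounded below and a typical pass is at least as long as an update, the ephemeris is thus worth only a constant factor. For large $j$, the last two terms in (5) balance near $z=\ln R$. This is the source of the logarithm in our main upper bound.

**Proposition V.1.** *Fix $J_0>1$. Uniformly over all systems of Section II and all $J\ge\max\{J_{\rm eph},J_0\}$, as $L/J\to\infty$,*
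$$J_{\rm c}\le(1+o(1))\sqrt{\frac{2(J-1)L}{\ln(L/J)}}.\tag{6}$$
*The same bound holds for $J_{\rm sr}$ up to a constant factor.*

The leading constant is obtained by a policy that divides time into equal frames and seeks one satellite update per frame. Appendices C and D contain the proofs.

## VI. Worst-Case Examples

Throughout this section $p\in(0,1]$ is fixed. The proofs are in Appendices E–G.

### A. Tightness of the Upper Bound

**Proposition VI.1.** *Fix $J_0>1$. For all $l$ and $J\ge J_0$ with $L/J$ sufficiently large, there is a system with two cells, one reliable single-packet sensor, and a satellite with parameters $(l,p)$, such that*
$$J_{\rm eph}\le J,\qquad J_{\rm c}\ge(1-o(1))\sqrt{\frac{2(J-1)L}{\ln(L/J)}}\quad\text{as }L/J\to\infty.$$

In this system, a heavily weighted cell has the sensor and a lightly weighted cell depends on the satellite. The mean pass lasts about $L/\ln(L/J)$ slots. The ephemeris policy needs to look only $(1+o(1))L$ slots ahead. Optimizing over $J$ gives the worst-case ratio.

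**Proposition VI.2.** *As $l\to\infty$, the supremum of $J_{\rm c}/J_{\rm eph}$ over all systems of Section II with satellite parameters $(l,p)$ is*
$$(1+o(1))\sqrt{\frac{L}{2\ln L}}.$$

### B. Reversal of the Satellite Decision

**Proposition VI.3.** *For every sufficiently large $l$ there is a system, with reliable single-packet terrestrial nodes of fixed footprints, that has the following properties.*

1. *Terrestrial round robin is optimal among causal policies. Every causal policy that uses the satellite at a positive rate is strictly worse.*
2. *$J_{\rm c}\ge(1-o(1))\sqrt{3L/(2\ln L)}$, whereas $J_{\rm eph}\le2$.*

Even an exact solution of the causal problem would reject the satellite in this system. With the ephemeris, the same satellite gives a gain that is asymptotically at least $\sqrt3/2$ times the worst-case ratio of Proposition VI.2.

## VII. Conclusion

In the model studied here, stationary randomized scheduling is within a constant factor of every causal policy. Advance knowledge of the passes is worth a factor asymptotic to $\sqrt{L/(2\ln L)}$ in the worst case, and it can decide whether the satellite is useful at all. The extremal systems have very unequal weights and passes that are usually shorter than an update. Preemptive service, UAV routes with memory, and non-geometric passes are not covered by our results.

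## Appendix

### A. Proof of Lemma III.1

The attempt in progress at a horizon $N$ occupies an interval around $N$ with boundedly many good slots for its node. Its length therefore has exponential tails, uniformly in $N$ and in the policy. It does not affect any per-slot limit.

**Feasibility.** Packet outcomes are independent of $M$, so terrestrial attempts have the moments of Section II-B under every policy. This gives $\sum_kl_kx_k\le1$ and $\pi_0y_k\le x_k$.

If node $k$ transmits in outage slots at rate $u_k$, its packets arrive in those slots at rate $p_ku_k$. Hence $l_k\pi_0p_ky_k\le p_ku_k$. Since $\sum_ku_k\le\pi_0$, we obtain $\sum_kl_ky_k\le1$.

Let $G$ be the number of good satellite slots in a pass. Then $\mathbb P(G\ge n)=q^n/(1-\lambda)$ for $n\ge1$. Put $v=\mathbb P(G\ge l)$, so that $q^l\le v\le q^j$. A pass carries at most $\lfloor G/l\rfloor$ updates. Using $\Lambda q=p(1-q)$,
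$$\rho\le\phi\,\mathbb E\lfloor G/l\rfloor=\frac{\phi v}{1-q^l}=\rho^*.\tag{7}$$

**Blocking.** During an action started at $t$, we have $A_m(t+i)\ge1+i$ for $0\le i<D$. Summing over actions gives the first term of (3).

Under a causal policy, each satellite attempt has conditional success probability $\gamma$, and the conditional mean of $\binom D2$ is $b$. Hence $B=\beta\rho$.

**Update rates.** Suppose $N'$ slots are divided into $Z$ intervals, and the $i$th slot of each interval has age at least $i$. The total age is then at least $N'^2/(2Z)$. By Cauchy–Schwarz, its expectation is at least $(\mathbb EN')^2/(2\mathbb EZ)$.

Cut all slots after each delivered update covering $m$. Such cuts have rate $r_m(x)+\rho$, which gives the second term of (3).

For the third term, keep only the outages. Cut them after each delivered update that covers $m$ and was sent entirely within the outage. In each resulting interval, the information held about $m$ was generated before the interval began, so the $i$th slot has age at least $i$. These slots have density $\pi_0$, and the intervals have rate at most $\pi_0(\kappa+r_m(y))$. ∎

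### B. Proof of Proposition IV.1

Fix a cell $m$. We may assume $r_m(x)+\rho>0$, since otherwise $\Phi_2=\infty$. Call an attempt a *hit* if it delivers an update covering $m$.

Let $s+F(s)$ be the epoch following the first hit started at or after slot $s$. Then $A_m(t)=\#\{s\le t:s+F(s)>t\}$, so
$$\sum_{t\le N}A_m(t)\le\sum_{s\le N}F(s).\tag{8}$$
Let $s+W(s)$ be the first epoch at or after $s$. Then $F(s)=W(s)+F(s+W(s))$.

Let $\tau_i$ be the mean duration of the action drawn in state $i$. By the normalization, $\tau_i$ is the reciprocal of the total weight. Thus $\tau_i\le3$, and each action has probability $\tau_i$ times its weight.

**Waiting for an epoch.** A given slot is an epoch in state $i$ with probability at most $\pi_i$. Sum over the possible starting slots of the action in progress, and use $\sum_{n\ge1}(D-n)^+=\binom D2$. For every $s$ this gives
$$\mathbb EW(s)\le\sum_kb_k(x_k+\pi_0y_k)+\beta\rho.\tag{9}$$

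**Waiting for a hit.** Let $H_i$ be the mean of $F$ at an epoch in state $i$. Both means are finite, since a hit is reachable from both states. Put $\Delta=(H_0-H_1)^+$. We claim that
$$H_0,H_1\le\frac3{r_m(x)},\qquad \Delta\le\frac3{\kappa+r_m(y)},\qquad H_1\le\frac9\rho.\tag{10}$$

At every epoch, the conditional probability of a hit is at least $r_m(x)/3$ times the conditional mean duration. Summing over actions up to and including the first hit proves the first bound.

In state $0$, the action is a hit, or is an idle slot followed by state $1$, with probability at least $\tau_0(\kappa+r_m(y))/3$. Therefore
$$H_0\le\tau_0+H_1+\big(1-\tau_0(\kappa+r_m(y))/3\big)\Delta,$$
which proves the second bound.

In state $1$, a hit has probability at least $\tau_1\eta\gamma$. The next epoch is in state $0$ only if a pass ends after one of the action's slots, which has probability at most $\lambda\tau_1$. Therefore
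$$H_1\le\tau_1+(1-\tau_1\eta\gamma)H_1+\lambda\tau_1\Delta .$$
This gives $H_1\le(1+3\lambda/\kappa)\,3\pi_1/\rho\le9/\rho$.

**The state at the next epoch.** Let $\zeta$ be the upper time average of $\mathbb P(M(s+W(s))=0)$. An action followed by state $0$ accounts for $D$ such slots $s$. There are three contributions.

- Actions started in state $0$ contribute at most $3\pi_0$.
- Non-satellite actions started in state $1$ contribute at most $2\pi_0$. Their durations are independent of the future of $M$, and the $n$-step probability from $1$ to $0$ is $\pi_0(1-(1-\lambda-\kappa)^n)\le2\pi_0$.
- Satellite attempts have rate at most $\rho/\gamma$. Each contributes $\sum_nn\lambda\,\mathbb P(D\ge n)=\lambda(b+d)$ in expectation, for a total of at most $\lambda(\beta\rho+1)$.

If $\pi_0\le1/2$, then $\lambda\le\kappa$ and so $\lambda\Delta\le3$. If $\pi_0>1/2$, then $\zeta\le1\le5\pi_0$. In both cases $\zeta\Delta\le5\pi_0\Delta+3(\beta\rho+1)$.

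By (10), $H_1\le12/(r_m(x)+\rho)$. Combining these bounds with (8), (9) and $\pi_0y_k\le x_k$, the average age of $m$ is at most
$$3+2\sum_kb_kx_k+4\beta\rho+\frac{12}{r_m(x)+\rho}+\frac{15\pi_0}{r_m(y)+\kappa}.$$
Summing with weights $\alpha_m$ completes the proof. ∎

### C. Proof of Lemma V.1

For $u\in(0,1]$, the triple $(x,y,u\rho)$ lies in $\mathcal F$. By (3), it has $\Phi_1\le J+u\beta\rho$, $\Phi_2\le J/u$ and $\Phi_3\le J$. Take $u=\min\{1,\sqrt{J/(\beta\rho)}\}$ and apply Proposition IV.1 to obtain (4).

The first two terms of (5) follow from (2) and $\rho\le\rho^*$. For the third, fix $\sigma>0$ and call a delivered satellite update *short* if $D-1\le\sigma L$.

A short update can start at $t$ only if $t$ is good and $j$ of the next $\lfloor\sigma L\rfloor$ slots are good. By a union bound and $p=j/L$, this has probability at most
$$p\,\frac{(\sigma Lp)^j}{j!}\le\frac jL(e\sigma)^j\le\frac{(2e\sigma)^j}{L}.$$
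Every other delivered satellite update has $\binom D2\ge(\sigma L)^2/2$, and $B\le J$. Hence
$$\rho L\le(2e\sigma)^j+\frac2{R\sigma^2}.$$
The choice $\sigma=R^{-1/(j+2)}/(2e)$ gives $\rho L\le(1+8e^2)R^{-j/(j+2)}\le61R^{-j/(j+2)}$. Since $d\le l\le2j$ and $q^{-1}=1+z/j$,
$$\beta\le\frac{dL}{pq^j}\le2L^2\Big(1+\frac zj\Big)^j .$$
Multiplying the two bounds proves (5).

Finally, $R\le L=j/p$ gives $R^{2/(j+2)}\le2p^{-2/3}$. So (5) yields $\beta\rho\le244\,e^zp^{-2/3}J$. Substitute this in (4) and let $J\downarrow J_{\rm eph}$. ∎

### D. Proof of Proposition V.1

Take any sequence of systems and values $J$ with $R=L/J\to\infty$. It suffices to prove the bounds along a subsequence, so we may assume that $z/\ln R$ converges in $[0,\infty]$. After increasing $J$ by $o(1)$, some ephemeris policy has cost at most $J$. Let $x$, $\rho$ and $\bar A_m$ be its averages from Section III. Note that $J=O(J-1)$.

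**Case 1 (long passes): the limit is less than one.** For some $\delta>0$, eventually $z\le(1-\delta)\ln R$. Consider the quantity $(1+z/j)^jR^{-j/(j+2)}$.

- If $j\ge4/\delta$, it is at most $R^{1-\delta}R^{-1+\delta/2}=R^{-\delta/2}$.
- If $j<4/\delta$, it is at most $(1+\ln R)^{4/\delta}R^{-1/3}$.

By (5), $\beta\rho=o(L/\ln R)$. By (4), $J_{\rm c}\le J_{\rm sr}=o(\sqrt{JL/\ln R})$.

**Case 2 (short passes): the limit is at least one.** Now $1/\Lambda\le(1+o(1))L/\ln R$, and the claim about $J_{\rm sr}$ follows from (4) and (5). Also $v\le q^j\le1/(1+z)\to0$, so (7) gives $\rho^*\sim\phi v$. Put
$$\varepsilon=R^{-1/4},\qquad S=\{m:r_m(x)\le\varepsilon\rho^*\},\qquad w=\sum_{m\in S}\alpha_m .$$

*Step 1: the cells in $S$ have small total weight.* A *cycle* is a pass together with the following outage. Cycles are independent and identically distributed. Their length $Y$ satisfies $\mathbb EY=1/\phi$ and $\mathbb EY^2\le2/\phi^2$.

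Call a cycle *usable* if its pass has at least $l$ good slots, which has probability $v$. Call the run of unusable cycles between two successive usable cycles a *gap*, and let $X$ be its length in slots.

We use the argument of Rényi's theorem on geometric sums. The number of cycles in a gap is geometric, and $v$ times this number converges in law to a unit exponential. Given this number, the cycle lengths are independent and distributed as $Y$ conditioned on being unusable. Under this conditioning, $\phi Y$ has second moment at most $2/(1-v)$ and, by Cauchy–Schwarz, mean $1+O(\sqrt v)$. Chebyshev's inequality then shows that $\phi vX$ also converges in law to a unit exponential.

Gaps occur at rate $\phi v$ and contain no delivered satellite update. Fix $c>0$ and put $\Theta=c/(\phi v)$. A gap contributes at least $\min\{X,\Theta\}^2/2$ to the total age of $m$, unless a terrestrial update covering $m$ ends in it. Each such update affects at most one gap. Uniformly for $m\in S$, therefore,
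$$\bar A_m\ge\frac{\phi v}2\,\mathbb E\min\{X,\Theta\}^2-\frac{r_m(x)\Theta^2}2\ge\frac{1-(1+c)e^{-c}-o(1)}{\rho^*}.$$
The constant $c$ is arbitrary, and $1/\rho^*\ge d/\gamma\ge L\to\infty$. Hence $\bar A_m-1\ge(1-o(1))/\rho^*$ on $S$. Since every age is at least one,
$$w\le(1+o(1))(J-1)\rho^*.\tag{11}$$

*Step 2: a causal policy.* Divide time into frames of
$$\theta=\left\lceil\frac1{\rho^*}\sqrt{\frac2{\Lambda(J-1)}}\right\rceil$$
slots. At each epoch follow $\mathrm{SR}(x,0,\rho^*)$, unless a satellite attempt begun in the current frame has already succeeded. In that case follow $\mathrm{SR}(x,0,0)$.

Node $k$ makes attempts at rate at most $x_k$. At most one satellite attempt begun in a frame succeeds, so at most $1/\gamma$ are begun per frame in expectation. Each action adds $\binom D2$ to $\sum_sW(s)$. Hence the time average of $\mathbb EW$ is at most
$$\sum_kb_kx_k+\beta/\theta\le J+\beta/\theta.$$
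The proof of (9) used only upper bounds on action probabilities. It therefore also gives $\mathbb EW(s)\le J+\beta\rho^*\le J+1/\Lambda$ for every $s$.

Let $m\notin S$. The proof of the first bound in (10) remains valid when the two rules alternate. Also $\rho\le\rho^*<r_m(x)/\varepsilon$. By (8) and (3), the average age of $m$ under the new policy is at most
$$J+\frac\beta\theta+\frac3{r_m(x)}\le J+\frac\beta\theta+6\Big(1+\frac1\varepsilon\Big)\bar A_m .$$

Let $m\in S$. From slot $s$, wait for the first frame start at or after $s$, and then for an epoch. From that epoch the policy follows $\mathrm{SR}(x,0,\rho^*)$ at least until the next hit. By (8) and (10), the average age is at most
$$\frac\theta2+J+\frac1\Lambda+\frac9{\rho^*}+\frac3\kappa=\frac\theta2+J+O(1/\rho^*).$$
Here we used $1/\Lambda,\,1/\kappa\le1/\phi=o(1/\rho^*)$.

Sum over the cells, and use (11) and $\beta\le1/(\Lambda\rho^*)$. This gives
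$$J_{\rm c}\le\frac\beta\theta+\frac{w\theta}2+O(J/\varepsilon)\le(1+o(1))\sqrt{\frac{2(J-1)}\Lambda}+O(JR^{1/4}).$$
The last term is $o(\sqrt{JL/\ln R})$, which proves (6). ∎

### E. Proof of Proposition VI.1

Put $R=L/J$ and $\kappa=1/2$, and choose $\lambda$ so that
$$z=\ln R+3\ln\ln R.$$
Cell $0$ has weight $1-w$ and is covered by the sensor. Cell $1$ has weight $w$, chosen below, and is covered only by the satellite.

Since $z=O(\ln L)$ and $j=pL$, we have
$$\phi\sim\lambda\sim\frac{\ln R}L\to0,\qquad q^j=(1+z/j)^{-j}\sim e^{-z},\qquad \lambda j\to\infty.$$
By (1), $b\ge p\sum_{i=1}^ji(1-\lambda)^i\sim p/\lambda^2$. Therefore
$$\beta\ge(1-o(1))\,e^z/\lambda^2.\tag{12}$$

**With the ephemeris.** Let $h=\lceil L+L^{2/3}\rceil$. Call a pass *long* if it has at least $h$ slots. This has probability $(1+z/L)^{-(h-1)}\sim e^{-z}$.

From the first slot of each long pass, make satellite attempts until one succeeds or the pass ends. Give all other slots to the sensor. The channel is always free when a pass begins, so this policy is feasible.

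Let $T$ be the number of slots from the start of a pass up to the $l$th good slot, ignoring availability. It is independent of the pass length, with mean $L+1/p$ and variance $O(L)$. Hence $\mathbb P(T\le h)\to1$ and $\mathbb ET^2=O(L^2)$.

Each long pass adds at most $T^2$ to $\sum_t(A_0(t)-1)$. So the average age of cell $0$ is at most
$$1+O(\lambda e^{-z}L^2)=1+O(J/\ln^2R).$$

A long pass with $T\le h$ delivers an update within its first $h$ slots. Passes have this property independently, with probability $(1+o(1))e^{-z}$. From any slot, the next pass begins within $1/\phi$ slots in expectation. By Wald's identity and (8), the average age of cell $1$ is at most
$$\frac1\phi+\frac{(1+o(1))e^z}\phi+h=(1+o(1))\frac{e^z}\lambda .$$
Since $J\ge J_0$, we can choose
$$w=(1-o(1))(J-1)\lambda e^{-z}\tag{13}$$
so that the cost is at most $J$. Note that $w\to0$.

**Without the ephemeris.** By Lemma III.1, a causal policy with satellite rate $\rho$ costs at least
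$$(1-w)\beta\rho+\frac w{2\rho}\ge\sqrt{2w(1-w)\beta}.$$
By (12) and (13), this is at least $(1-o(1))\sqrt{2(J-1)/\lambda}$. Since $1/\lambda\sim L/\ln R$, the claim follows. ∎

### F. Proof of Proposition VI.2

Proposition VI.1 with $J=2$ gives the lower bound. For the upper bound there are three cases.

- If $J_{\rm eph}\le5/4$, apply (6) with $J=5/4$ and use $J_{\rm eph}\ge1$.
- If $5/4<J_{\rm eph}\le\ln^2L$, apply (6) with $J=J_{\rm eph}$. Here $\ln(L/J)\sim\ln L$ and $\sqrt{2(J-1)}/J\le1/\sqrt2$.
- If $J_{\rm eph}>\ln^2L$, then (4) and $\beta\rho\le L$ bound the ratio by $58(1+\sqrt L/\ln L)$, which is of smaller order. ∎

### G. Proof of Proposition VI.3

Take the satellite and the weight $w$ of Appendix E with $J=2$. Keep cell $0$, and replace cell $1$ by
$$n=\left\lfloor\sqrt{6(1-w)\beta/w}\right\rfloor$$
outer cells of weight $w/n$ each. There are $n$ reliable single-packet nodes, and node $k$ covers cell $0$ and outer cell $k$.

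The ephemeris policy of Appendix E, using any one node as its sensor, still costs at most $2$. By (12) and (13), round robin over the nodes costs
$$J_{\rm rr}=1-w+\frac{w(n+1)}2\ge(1-o(1))\sqrt{\frac{3L}{2\ln L}}.$$

Now consider any causal policy. Let $a(t)$ be the age of the latest delivered satellite update, with $a(t)=t$ before the first one. Outer cells of age less than $a(t)$ were last updated in different slots, so their ages are distinct. The $i$th smallest outer age is therefore at least $\min\{i,a(t)\}$. Hence the outer ages sum to at least
$$\frac{n(n+1)}2-\sum_{i=1}^n(i-a(t))^+ .$$

Between consecutive satellite deliveries, $a(t)$ takes each value at most once. Over such a period, the subtracted terms total at most
$$\sum_{a\ge1}\sum_{i=1}^n(i-a)^+=\frac{n^3-n}6 .$$
By Lemma III.1, cell $0$ has average age at least $1+\beta\rho$. The cost is therefore at least
$$J_{\rm rr}+\rho\left((1-w)\beta-\frac{w(n^2-1)}6\right).$$
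The bracket is positive by the choice of $n$, so $J_{\rm c}=J_{\rm rr}$.

Each causal satellite attempt succeeds with probability $\gamma>0$. If such attempts have positive upper rate, the horizons in Section III can thus be chosen so that $\rho>0$. The cost then exceeds $J_{\rm rr}$. ∎
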